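\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,amsbsy,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator\cov{Cov}
\DeclareMathOperator\var{Var}
\DeclareMathOperator\cord{CORD}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\hS}{\widehat{\pmb{\Sigma}}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}

\begin{document}
\title[Clustering from the Sample Covariance Matrix]{Sharp Thresholds for Clustering Heavy-Tailed Assets from the Sample Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Xu and Zhou recover a correlation blockmodel of $d$ assets from $n$ $\alpha$-sub-exponential returns at a separation of order $\sqrt{\log d/n}+(\log d)^{2/\alpha}/n$, and ask how to go below it.
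For $\alpha\in(0,2)$ and a tail constant $L$ above its Gaussian value, we prove that no function of the sample mean and covariance improves this order, although the second term can be removed using the raw returns.
When that term dominates and tends to zero, we find the exact constant.
For $d^{o(1)}$ clusters, each with at least $d^{\mu+o(1)}$ assets and internal correlation at least $r\in[0,1)$, the threshold is
\[
\max\Big\{(1-r)\big(1+\tfrac r2\big)(1-\mu)^{2/\alpha},\ \tfrac12\max_{r\le x\le1}(1-x)\sqrt{x}\Big\}\,\frac{L^2(\log d)^{2/\alpha}}{n}.
\]
Given these parameters, an $\mathcal O(nd^2+d^3)$ algorithm attains it.
\end{abstract}

\maketitle

\section{Introduction}

Financial assets are usually clustered in two steps.
The history of returns is first compressed into a sample correlation matrix, and a clustering method is then run on that matrix.
Much work has gone into the second step, including spanning trees \citep{Man99}, filtered graphs \citep{TA05} and the removal of noisy eigenvalues \citep{LCBP99}.
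For Gaussian returns the sample mean and covariance are sufficient, so keeping only these loses nothing.
Returns, however, have heavy tails \citep{Cont01}.
How much of the cluster structure is then lost before any clustering method is applied?

We study this question in the correlation blockmodel of \cite{TXZ22}, which builds on \cite{BGL16,BGL20}.
Two criteria guide that work.
Members of a cluster should be strongly correlated (Criterion 1), and they should correlate in the same way with every other asset (Criterion 2).
For $\alpha$-sub-exponential returns, \cite{TXZ22} show that their PARTITION procedure finds the clusters at a separation of order
\begin{equation}\label{eq:phi}
\phi:=\sqrt{\frac{\log d}{n}}+\frac{(\log d)^{2/\alpha}}{n}.
\end{equation}
They estimate $\alpha<1$ for the S\&P 500, and by their Table 1 the second term is the larger one at $n=d=500$ once $\alpha\le0.75$.
Their concluding section asks how to recover clusters that are closer than \eqref{eq:phi}.

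Part of the answer follows from known results.
The first term is necessary even for Gaussian data \citep{BGL20}.
The second term disappears if one returns to the raw data and estimates correlations robustly \citep{ABFL18,KMRSZ19}.
This leaves open whether the second term is a weakness of PARTITION or of the matrix that PARTITION is given.
The matrix has about $d^2/2$ entries, while a model with a few large clusters has only a few distinct correlations.
One might expect a better algorithm to average the outliers away.

We make three contributions, all for $\alpha\in(0,2)$ and a tail constant $L$ above its Gaussian value.
First, no rule based on the sample mean and covariance improves the order \eqref{eq:phi}.
This holds even for one market factor, three large clusters and independent idiosyncratic terms.
Second, in the regime where $\eta:=L^2(\log d)^{2/\alpha}/n$ is the dominant term and tends to zero, we determine the threshold with its constant for markets with $d^{o(1)}$ clusters.
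The constant measures exactly how much Criterion 1 helps.
It also shows that larger clusters help up to a critical size, and not at all beyond it.
We give an algorithm that attains this threshold.
Finally, in the same regime, if the clusters are unrestricted and the tail condition is imposed asset by asset, the threshold is $4\eta$ and PARTITION itself attains it.

Earlier lower bounds are of a different kind.
\cite{Cat12}, \cite{ABFL18} and \cite{KMRSZ19} show that empirical moments can be far from their targets under heavy tails, which does not prevent a function of those moments from correcting the error.
The lower bounds of \cite{BGL20} cover all rules, but they are Gaussian and do not involve $\alpha$.
\cite{RBNLK26} consider all covariance-based rules for a causal identification problem, where the stated penalty is a kurtosis factor.
Here the loss relative to the raw data grows without bound.

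Section \ref{sc2} describes the model, the algorithm and the three theorems.
Section \ref{sc3} constructs the markets behind the lower bounds, and Section \ref{sc4} lists what remains open.
The proofs are in Appendix A.

\section{Correlation blockmodel and recovery thresholds}\label{sc2}

The following notation is used.
\begin{itemize}[label={--},itemsep=3pt]
\item Matrices are in bold, $[d]:=\{1,\ldots,d\}$, $e_i$ is a coordinate vector and $\pmb 1$ is the vector of ones.
\item $|\cdot|$ is the Euclidean norm of a vector or the size of a set.
\item $\|Y\|_{\psi_\alpha}:=\inf\{s>0:\E e^{|Y/s|^\alpha}\le2\}$, and $L_\alpha$ is its value for a standard normal variable.
\item $c,C,C'$ are positive constants that do not depend on $n$ or $d$ and may change from line to line.
\end{itemize}
Throughout, $\alpha\in(0,2)$, $L>L_\alpha$ and $r\in[0,1)$ are fixed.

\subsection{Model setup}
A \emph{market} is the law of a return vector $X\in\mathbb R^d$, with unknown means and variances.
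Let $X^*$ be the standardized returns and $\pmb\rho$ their correlation matrix.
Set
\[
\cord(i,j):=\max_{l\ne i,j}|\rho_{il}-\rho_{jl}|,
\]
and write $i\sim j$ if $\cord(i,j)=0$.
The equivalence classes are the clusters, and they form the coarsest block partition $G^\star$ \citep[Theorem 1]{TXZ22}.
The \emph{separation} is $\min_{i\nsim j}\cord(i,j)$, taken to be infinite if there is one cluster.
The tail condition of \cite{TXZ22} can be written as follows.

\begin{assumption}\label{as:tail}
The matrix $\pmb\rho$ is non-singular, and $\|w^\top X^*\|_{\psi_\alpha}\le L$ whenever $\var(w^\top X^*)=1$.
\end{assumption}

Let $\mathcal P(K,m,r,\Delta)$ be the class of markets that satisfy Assumption \ref{as:tail} and have
\begin{itemize}[label={--},itemsep=3pt]
\item at most $K$ clusters, each with at least $m$ assets;
\item $\rho_{ij}\ge r$ whenever $i\sim j$;
\item separation at least $\Delta$.
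\end{itemize}
Thus $r$ quantifies Criterion 1 and $\Delta$ quantifies Criterion 2.

From $n$ i.i.d.\ copies of $X$ we form the sample mean $\overline X$ and the unbiased sample covariance matrix $\hS$.
The sample correlations are $\hr_{ij}:=\widehat\Sigma_{ij}/(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}$, with $0/0:=0$.
A \emph{covariance rule} is any partition-valued function $\widehat G$ of $(\overline X,\hS)$.
It may be randomized, may know the parameters of the class, and may take unlimited time.
For a class $\mathcal P$, put
\[
\mathcal R(\mathcal P):=\inf_{\text{covariance rules }\widehat G}\ \sup_{P\in\mathcal P}\PP_P(\widehat G\ne G^\star).
\]

For $W\subset[d]$, define
\[
D_W(i,j):=\max_{l\in W\setminus\{i,j\}}|\hr_{il}-\hr_{jl}|,\qquad D:=D_{[d]},
\]
where an empty maximum is zero.
PARTITION with threshold $\varepsilon$ repeatedly takes the closest remaining pair under $D$.
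It removes as one cluster all assets within $\varepsilon$ of either member, or removes a singleton if no pair is within $\varepsilon$.
It therefore returns $G^\star$ whenever
\begin{equation}\label{eq:part}
D(i,j)\le\varepsilon\iff i\sim j.
\end{equation}
PARTITION is a covariance rule.
So is the ACC algorithm of \cite{TXZ22}, including its tuning of $\varepsilon$, once $\alpha$ and $L$ are given.

\subsection{The order of the threshold}
Our first result holds for every sample size.

\begin{theorem}\label{thm:order}
There are $c,C,d_0>0$, depending only on $(\alpha,L,r)$, such that the following holds for $d\ge d_0$ and $n\ge2$.
\begin{enumerate}[itemsep=3pt]
\item If $\Delta\le c\min(1,\phi)$, then $\mathcal R(\mathcal P(3,d/4,r,\Delta))\ge1/6$.
This remains true if the class is restricted to markets with one Gaussian factor and independent idiosyncratic terms.
\item Under Assumption \ref{as:tail}, if the separation exceeds $2C\phi$, then PARTITION with threshold $C\phi$ returns $G^\star$ with probability at least $1-4/d$.
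\end{enumerate}
\end{theorem}

Appendix A.1 contains the proof.
Part (2) is essentially Theorem 3 of \cite{TXZ22}.
We restate it for estimated means and variances, and with the margin between threshold and separation that their Lemma 1 requires.

The restriction to covariance rules matters, as the standard median-of-means argument shows.
For $n\ge C\log d$, split the sample into $\lceil32\log d\rceil$ blocks, take the entrywise median of the block covariance matrices, and normalize its diagonal.
By the inequalities of Chebyshev and Hoeffding, all correlations are then estimated within $C\sqrt{\log d/n}$ with probability at least $1-d^{-2}$.
At a small fixed separation, the raw returns thus need a sample of order $\log d$, while covariance rules need one of order $(\log d)^{2/\alpha}$.

\subsection{The exact threshold and the ANCHOR procedure}
For the remaining theorems we let $d\to\infty$ with
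\begin{equation}\label{eq:regime}
\eta=\frac{L^2(\log d)^{2/\alpha}}{n}\to0\qquad\text{and}\qquad\sqrt{\frac{\log d}{n}}=o(\eta).
\end{equation}
Equivalently, $(\log d)^{2/\alpha}\ll n\ll(\log d)^{4/\alpha-1}$.
For $\mu\in[0,1]$, set $r_*:=\max(r,1/3)$ and
\[
\kappa_1:=(1-r)\Big(1+\frac r2\Big)(1-\mu)^{2/\alpha},\qquad
\kappa_2:=\frac{(1-r_*)\sqrt{r_*}}{2},\qquad
\kappa:=\max(\kappa_1,\kappa_2).
\]

The two constants correspond to two ways in which outliers mislead.
A simultaneous jump in many assets creates a cluster that does not exist, at a distance of up to $\kappa_1\eta$ from a true one.
A jump in a single asset shrinks all its correlations, by up to $\kappa_2\eta$, and may carry it into another true cluster.

Procedure \ref{proc} treats the two effects separately, which is why the threshold is their maximum and not their sum.
Steps 1 and 2 discard the false clusters and keep a set $R$ of reliable assets.
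Step 3 asks whether the correlations of an asset are a shrunken copy of those of a reliable asset.

\begin{procedure}[ANCHOR]\label{proc}
The inputs are $\widehat{\pmb\rho}$, $m$, $\eta$, $\kappa_1$, $\kappa_2$ and a tolerance $\zeta>0$.
\begin{enumerate}[itemsep=3pt]
\item Set $N(i):=\{j\in[d]:D(i,j)\le2\zeta\}$ and $W:=\{i:|N(i)|>m/2\}$.
\item Start with $S=W$ and $R=\emptyset$.
While $S\ne\emptyset$, pick $a\in S$ with the largest $|N(a)|$, add $\{l:D(a,l)\le4\zeta\}$ to $R$, and delete $\{i:D_W(a,i)\le\kappa_1\eta+9\zeta\}$ from $S$.
\item Link $i\in[d]$ to $a\in R\setminus\{i\}$ if some $s\in[0,\eta]$ satisfies, for all $l\in R\setminus\{i,a\}$,
\[
|\hr_{il}-(1-s)\hr_{al}|\le26\zeta\qquad\text{and}\qquad s|\hr_{al}|\le\kappa_2\eta+2\zeta.
\]
Return the connected components of the resulting graph.
\end{enumerate}
\end{procedure}

Each test in Step 3 intersects $\mathcal O(d)$ intervals.
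Starting from the returns, the total cost is $\mathcal O(nd^2+d^3)$, the same as that of ACC.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:regime}.
Let $3\le K=d^{o(1)}$ and $1\le m\le d/4$ with $\log m/\log d\to\mu$.
Fix $\delta\in(0,1)$.
\begin{enumerate}[itemsep=3pt]
\item If $\Delta\le(1-\delta)\kappa\eta$, then $\mathcal R(\mathcal P(K,m,r,\Delta))\ge1/6$ for all large $d$.
\item If $\Delta\ge(1+\delta)\kappa\eta$, then ANCHOR with $\zeta=\delta\kappa\eta/60$ returns $G^\star$ with probability tending to one, uniformly over $\mathcal P(K,m,r,\Delta)$.
\end{enumerate}
\end{theorem}

See Appendix A.2 for the proof.
For $r=0$ the constant is
\[
\kappa=\max\Big\{(1-\mu)^{2/\alpha},\ \frac1{3\sqrt3}\Big\}.
\]
It equals $1$ when small clusters are allowed.
It decreases as the clusters grow until $\mu=1-3^{-3\alpha/4}$, and is constant from there on.
For fixed $\mu$, the constant is of order $1-r$ as $r\uparrow1$.

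\subsection{Arbitrarily many clusters}
Let $\mathcal P_{\mathrm{all}}(\Delta)$ consist of all markets with non-singular $\pmb\rho$, separation at least $\Delta$, and $\|X_i^*\|_{\psi_\alpha}\le L$ for each $i$.
The clusters are unrestricted, and this tail condition is weaker than Assumption \ref{as:tail}.
On this class, not even the constant of PARTITION can be improved.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:regime} and fix $\delta\in(0,1)$.
\begin{enumerate}[itemsep=3pt]
\item If $\Delta\le4(1-\delta)\eta$, then $\mathcal R(\mathcal P_{\mathrm{all}}(\Delta))\ge1/6$ for all large $d$.
\item If $\Delta\ge4(1+\delta)\eta$, then PARTITION with threshold $2(1+\delta)\eta$ returns $G^\star$ with probability tending to one, uniformly over $\mathcal P_{\mathrm{all}}(\Delta)$.
\end{enumerate}
\end{theorem}

This is shown in Appendix A.3.

\section{Least favorable markets}\label{sc3}

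Our examples are Gaussian markets with rare jumps, in the spirit of \cite{Mer76}.
They use the fact that the sample covariance matrix cannot tell a single jump from a factor that is present in every period.
Let $J_0$ be a symmetric random variable with $J_0^2\sim\frac n{n-1}\chi^2_{n-1}$.

\begin{lemma}\label{lem:mask}
Let $v\in\mathbb R^d$.
Take $n$ independent $N(0,\pmb\Sigma)$ vectors, independent of $J_0$, and add $J_0v$ to a fixed one of them.
The resulting sample covariance matrix has the same law as that of $n$ independent $N(0,\pmb\Sigma+vv^\top)$ vectors.
\end{lemma}

The lemma follows from the classical rotational invariance of the noncentral Wishart law.
Related mixture identities appear in \cite{JM21} and \cite{GMO25}.
To control tails we use the truncation $J$ of $J_0$ to $[-\bar J,\bar J]$, where $\bar J^2:=n(1+n^{-1/4})$.
Then $\E J^2\le n$, and $\PP(J\ne J_0)\le2\sqrt n/(n-1)$ by Chebyshev's inequality.

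In each example $t>0$ is small, the $g_i$ are standard normal, the $J_i$ are copies of $J$, and all the random ingredients are independent and are redrawn in each period.

\begin{example}[An asset in the wrong cluster]\label{ex:move}
Split $[d]$ into $G_1,G_2,G_3$ with $|G_1|=|G_2|=\lfloor d/3\rfloor$.
Put $\gamma_*:=1-r_*$ and take $t\le\gamma_*/8$.
Let $v_i$ equal $\gamma_*-t$ on $G_1$, $\gamma_*$ on $G_2$ and $1/d$ on $G_3$.
The market $P_0$ is
\[
X_i=F+\sqrt{v_i}\,g_i+\sqrt t\,B_iJ_i\,1_{\{i\in G_1\}},
\]
where $F\sim N(0,r_*)$ and the $B_i$ are Bernoulli with mean $1/(n|G_1|)$.
Let $\pmb\Sigma$ be the covariance of the Gaussian part.
The alternatives are $P_i:=N(0,\pmb\Sigma+te_ie_i^\top)$ for $i\in G_1$.
Under $P_i$, asset $i$ has moved from $G_1$ to $G_2$.

In all these markets $\rho_{jl}=b_jb_l$ for $j\ne l$, where $b_j=(r_*/\var X_j)^{1/2}$.
On the second cluster $b_j=\sqrt{r_*}$, and on the third $b_j\to1$ as $d\to\infty$.
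On the first cluster, $\var X_j\in[1-t,\,1-t+t/|G_1|]$.
So for large $d$ there are three clusters, each with at least $d/4$ assets and internal correlation at least $r_*$.
Comparing correlations with an asset of $G_3$ shows that the separation is at least
\begin{equation}\label{eq:sep1}
\min\big\{c,\ (1-o(1))\,t\sqrt{r_*}/2\big\},
\end{equation}
where $o(1)\to0$ as $d\to\infty$, uniformly in $t$ and $n$.
\end{example}

\begin{example}[Clusters that do not exist]\label{ex:phantom}
Let $\xi\in\{-1,0,1\}^d$ have i.i.d.\ symmetric coordinates with $\PP(\xi_i\ne0)=p$.
The market $P_0$ is
\[
X_i=F+\sqrt{1-r-t}\;g_i+\sqrt t\,BJ\xi_i,
\]
where $F\sim N(0,r)$ and $B$ is Bernoulli with mean $1/n$.
It has one cluster, with correlation at least $r$.
For a fixed value of $\xi$, the alternative is
\[
P_\xi:=N\big(0,\ r\pmb1\pmb1^\top+(1-r-t)\pmb I+t\xi\xi^\top\big).
\]
Its correlations depend only on the signs in $\xi$:
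\[
\rho_{++}=\rho_{--}=r+t,\qquad\rho_{+-}=r-t,\qquad\rho_{\pm0}=\frac r{\sqrt{1-t}},\qquad\rho_{00}=\frac r{1-t}.
\]
If each of the three values occurs at least twice in $\xi$, then $P_\xi$ has three clusters with internal correlation at least $r$.
Its separation is at least
\begin{equation}\label{eq:sep2}
\min(\rho_{++}-\rho_{+-},\ \rho_{\pm0}-\rho_{+-})\ge t(1+r/2).
\end{equation}
\end{example}

\begin{example}[Jumps under both hypotheses]\label{ex:both}
Group the assets into $\lfloor d/3\rfloor$ triples, and let any remaining assets be independent standard normal.
Each triple has a fixed type $\omega\in\{-1,1\}$.
Set $u_\omega:=(\omega,-\omega,1)^\top$, so that $u_\omega u_\omega^\top=\pmb A+\omega\pmb T$, and define $\pmb R$ by
\[
\pmb A=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&1\end{pmatrix},\quad
\pmb T=\begin{pmatrix}0&0&1\\0&0&-1\\1&-1&0\end{pmatrix},\quad
\pmb R=\frac14\begin{pmatrix}4&2&1\\2&4&1\\1&1&4\end{pmatrix}.
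\]
Put $\pi:=\E J^2/(n\lfloor d/3\rfloor)$.
The triples have independent Gaussian parts with covariance $\pmb R+t(1-\pi)\pmb T+tu_\omega u_\omega^\top$.
In each period, with probability $1/n$, a uniformly chosen triple receives the jump $\sqrt t\,Ju_{-\omega}$.
The total covariance of a triple is then
\[
\pmb R+t(1+\pi)\pmb A+t(1-\pi)(1+\omega)\pmb T,
\]
and different triples are uncorrelated.
The first two assets of a triple form a cluster if $\omega=-1$.
If $\omega=1$, their $\cord$ is $(4-o(1))t$ as $t\to0$ and $d\to\infty$.
Every other pair from different clusters has $\cord$ at least $1/4-o(1)$.
\end{example}

\section{Conclusion}\label{sc4}

The heavy-tail term in the guarantee of \cite{TXZ22} is the cost of compressing returns into their first two sample moments.
Among rules that use only these moments, a better algorithm can improve the constant but not the order.
Theorems \ref{thm:sharp} and \ref{thm:all} give the best constant in two classes of markets.

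Two questions remain.
Under Assumption \ref{as:tail} with no restriction on the clusters, our results place the threshold between $\eta$ and $4\eta$ in the regime \eqref{eq:regime}, and we have not found its constant.
Also, the least favorable markets depend on $n$ and $d$, as is usual for minimax bounds.
We do not know how much the sample covariance matrix loses for one fixed noise distribution, such as a Student law.

\section*{Appendix A. Proofs of theoretical results}

\subsection*{A.1. Proof of Theorem \ref{thm:order}}
We begin with the tools shared by all the lower bounds.

\begin{proof}[Proof of Lemma \ref{lem:mask}]
Let $\pmb H$ be an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $\pmb1$.
For an $n\times d$ data matrix $\pmb X$, we have $(n-1)\hS=(\pmb H\pmb X)^\top\pmb H\pmb X$.
In both experiments $\pmb X=\pmb Y+av^\top$, where $\pmb Y$ has i.i.d.\ $N(0,\pmb\Sigma)$ rows and $a\in\mathbb R^n$ is independent of $\pmb Y$.
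In the first $a=J_0e_k$ for some $k$, and in the second $a\sim N(0,\pmb I)$.
The law of $\pmb H\pmb Y$ is invariant under orthogonal maps acting on the left.
So the law of $\hS$ depends on $a$ only through the law of $|\pmb Ha|^2$, which is $\chi^2_{n-1}$ in both cases.
\end{proof}

The next lemma shows how large the jumps may be without increasing $L$.

\begin{lemma}\label{lem:adm}
For each $\delta'\in(0,1)$ there is $\pi_0=\pi_0(\alpha,L,\delta')>0$ with the following property.
Let $g,B,\xi_1,\ldots,\xi_d$ be independent, with $g$ standard normal, $B\in\{0,1\}$, and each $\xi_i$ symmetric in $[-1,1]$ with $\PP(\xi_i\ne0)\le p<1$.
Let $Z=B\sum_iw_i\xi_i$ with $|w|\le1$, and suppose that $\PP(Z\ne0)\le\pi_0$.
If $|\sigma|\le1$ and $x^2\le(1-\delta')L^2(\log(1/p))^{2/\alpha}$, then $\|\sigma g+xZ\|_{\psi_\alpha}\le L$.
\end{lemma}

\begin{proof}
Put $\ell:=\log(1/p)$.
We twice use that for each $\lambda>0$ there is $C$ with
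\begin{equation}\label{eq:split}
|y+z|^\alpha\le(1+\lambda)|y|^\alpha+C|z|^\alpha.
\end{equation}
We first claim that for each $\theta\in(0,1)$,
\begin{equation}\label{eq:mgf}
\E e^{\theta\ell|Z|^\alpha}\le C(\alpha,\theta).
\end{equation}
For this we may take $B=1$.
Choose $\theta'\in(\theta,1)$ and let $\tau:=p^{(1-\theta')/2}$.
Write $Z=Z_1+Z_2$, where $Z_1$ collects the terms with $|w_i|>\tau$.
There are at most $\tau^{-2}$ such terms.
If $j$ of them are non-zero, then $|Z_1|^\alpha\le j^{\alpha/2}\le j$.
Hence
\[
\E e^{\theta'\ell|Z_1|^\alpha}\le(1+p^{1-\theta'})^{\tau^{-2}}\le e.
\]
Since $\cosh y\le1+y^2$ on $[-1,1]$, we have $\E e^{\pm Z_2/\tau}\le e^{p/\tau^2}\le e$, and so
\[
\PP(|Z_2|>\ell^{-1/\alpha})\le2\exp(1-\ell^{-1/\alpha}/\tau).
\]
Also $\E e^{uZ_2}\le e^{u^2/2}$ for all $u$, which gives $\E e^{Z_2^2/4}\le\sqrt2$.
For any $C$, Young's inequality gives $2C\ell|z|^\alpha\le z^2/4+C'\ell^{2/(2-\alpha)}$.
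By Cauchy--Schwarz,
\[
\E e^{C\ell|Z_2|^\alpha}\le e^C+\Big[2\sqrt2\exp\Big(1+C'\ell^{\frac2{2-\alpha}}-\ell^{-\frac1\alpha}e^{(1-\theta')\ell/2}\Big)\Big]^{1/2},
\]
which is bounded over $\ell>0$.
As $Z_1$ and $Z_2$ are independent, \eqref{eq:split} yields \eqref{eq:mgf}.

By \eqref{eq:split} again, there is $\theta<1$, depending only on $\alpha$ and $\delta'$, such that
\[
\E e^{|(\sigma g+xZ)/L|^\alpha}\le\E e^{|g/L|^\alpha}+\E e^{C|g|^\alpha}\;\E\big[1_{\{Z\ne0\}}e^{\theta\ell|Z|^\alpha}\big].
\]
The first term is less than $2$ because $L>L_\alpha$, and $\E e^{C|g|^\alpha}<\infty$ because $\alpha<2$.
H\"older's inequality and \eqref{eq:mgf}, used with a larger $\theta$, bound the last factor by $C\pi_0^c$.
So the sum is at most $2$ when $\pi_0$ is small.
\end{proof}

\emph{The sample mean can be ignored.}
All our classes are invariant under translation, and each lower bound uses finitely many centered markets.
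Translate each by a mean vector $\vartheta$ drawn from $N(0,\tau^2\pmb I)$.
With $n$ and $d$ fixed, the total variation distance between the laws of $(\overline X+\vartheta,\hS)$ and $(\vartheta,\hS)$ tends to zero as $\tau\to\infty$.
So it suffices to consider randomized functions of $\hS$.

\emph{A testing bound.}
Under $P_0$ in Example \ref{ex:move}, exactly one of the Bernoulli variables in the sample equals $1$ with probability at least $1/e$.
The same holds in Example \ref{ex:phantom}.
Condition on this event.
By Lemma \ref{lem:mask}, the law of $\hS$ is then within total variation $\PP(J\ne J_0)$ of its law under a random alternative, namely $P_i$ with $i$ uniform on $G_1$, or $P_\xi$ with $\xi$ random.

Suppose that $P_0$ belongs to $\mathcal P$.
Suppose also that, with probability at least $1-q$, the random alternative belongs to $\mathcal P$ and has a different partition.
If a rule returns the partition of $P_0$ with probability $\beta$ under the random alternative, its worst error is at least $\max\{\beta-q,\ (1-\beta)/e-\PP(J\ne J_0)\}$.
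Therefore
\begin{equation}\label{eq:test}
\mathcal R(\mathcal P)\ge\frac1{1+e}-q-\frac{2\sqrt n}{n-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:order}]
(1) We use Example \ref{ex:move}.
The Gaussian markets $P_i$ satisfy Assumption \ref{as:tail}.
Under $P_0$, a portfolio $w^\top X$ of unit variance has $\sum_{i\in G_1}w_i^2\le1/(\gamma_*-t)$, and it jumps with probability at most $1/n$.
Apply Lemma \ref{lem:adm} with $B=1$, $\xi_i=B_iJ_i/\bar J$ and $p=1/d$.
It shows that $P_0$ satisfies Assumption \ref{as:tail} for $n\ge n_0(\delta')$, provided that
\begin{equation}\label{eq:adm1}
\frac{t(1+n^{-1/4})}{\gamma_*-t}\le(1-\delta')\eta.
\end{equation}
The choice $t=\gamma_*\min(1,\eta)/8$ satisfies \eqref{eq:adm1} with $\delta'=1/2$.
By \eqref{eq:sep1} and \eqref{eq:test} with $q=0$, and after enlarging $n_0$, the risk is at least $1/6$ when $n\ge n_0$ and $\Delta\le c\min(1,\eta)$.

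Now let $n\ge2$ be arbitrary, and take $t=c\min(1,\sqrt{\log d/n})$.
With $h:=te_i^\top\pmb\Sigma^{-1}e_i\le t/(\gamma_*-t)$, the Kullback--Leibler divergence of $P_i$ from $N(0,\pmb\Sigma)$ is $(h-\log(1+h))/2\le h^2/4$.
The $P_i$ have distinct partitions.
By Fano's inequality, every rule errs on one of them with probability at least
\[
1-\frac{nh^2/4+\log2}{\log|G_1|}\ge\frac12
\]
for small $c$ and large $d$.
This covers $\Delta\le c\min(1,\sqrt{\log d/n})$, and in particular the case $n<n_0$.
The two bounds together prove (1).

(2) We use Theorem 3.1 of \cite{KC22}.
If $Z_1,\ldots,Z_n$ are independent and centered with $\|Z_k\|_{\psi_\beta}\le M$ for some $\beta\in(0,1)$, then for $u>0$,
\[
\PP\Big(\Big|\sum_kZ_k\Big|>C_\beta M\big(\sqrt{nu}+u^{1/\beta}\big)\Big)\le2e^{-u}.
\]
Apply it with $\beta=\alpha/2$ and $u=4\log d$ to each $X_i^*$ and each $X_i^*X_l^*-\rho_{il}$.
With probability at least $1-4/d$, all first and second sample moments of $X^*$ are within $C'\phi$ of their means.
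If $\phi$ is small, this gives $\max_{i,l}|\hr_{il}-\rho_{il}|\le C\phi/2$.
Otherwise that bound is trivial for large $C$.
Hence $|D-\cord|\le C\phi$, and \eqref{eq:part} holds.
\end{proof}

\subsection*{A.2. Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of part (1)]
Suppose first that $\kappa=\kappa_2$.
Take $t=(1-\delta/2)\gamma_*\eta$ in Example \ref{ex:move}.
For large $d$, condition \eqref{eq:adm1} holds with $\delta'=\delta/4$, and \eqref{eq:sep1} is at least $(1-\delta)\kappa_2\eta$.
Now use \eqref{eq:test}.

Otherwise $\kappa=\kappa_1>0$, so $\mu<1$.
In Example \ref{ex:phantom} take
\[
m':=\max(m,\log d),\qquad p:=4m'/d,\qquad t:=(1-\delta/2)(1-r)(1-\mu)^{2/\alpha}\eta.
\]
Then $\log(1/p)=(1-\mu+o(1))\log d$.
Under $P_0$, a portfolio of unit variance has $|w|^2\le1/(1-r-t)$.
Apply Lemma \ref{lem:adm} conditionally on $J$, with $x^2=tJ^2/(1-r-t)$ and $\delta'=\delta/4$.
It shows that $P_0$ satisfies Assumption \ref{as:tail} for large $d$.
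By Chebyshev's inequality, each of the three values occurs at least $m'$ times in $\xi$ with probability $1-o(1)$.
In that case $P_\xi$ belongs to the class, by \eqref{eq:sep2}.
So \eqref{eq:test} applies with $q=o(1)$.
\end{proof}

For part (2), note that $\widehat{\pmb\rho}$ does not depend on means and scales, so we take $X=X^*$.
For linear combinations $Y,Z$ of the returns, let $\cE(Y,Z)$ be their unbiased sample covariance minus $\cov(Y,Z)$.
This is a symmetric bilinear form, and we write $\cE(Y):=\cE(Y,Y)$.

The next lemma says that on the scale $\eta$ a sample variance can be too large but not too small.
Its proof uses a standard truncation \citep{Nag79} and the averaging argument of \cite{Hoe63}.

\begin{lemma}\label{lem:tail}
Assume \eqref{eq:regime} and fix $s,A>0$.
The following bounds hold uniformly over centered $Y$.
\begin{enumerate}[itemsep=3pt]
\item If $\E Y^2=1$ and $\|Y\|_{\psi_\alpha}\le L$, then $\PP(\cE(Y)>s\eta)\le d^{-s^{\alpha/2}+o(1)}$.
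\item If $\E Y^4\le A$, then $\PP(\cE(Y)<-s\eta)\le d^{-3}$ for large $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The event implies $\sum_kY_k^2>n+x$, where $x:=(n-1)s\eta-1$.
Let $u:=(x/L^2)^{\alpha/2}=(s^{\alpha/2}+o(1))\log d$.
Fix $\theta\in(0,1)$, and put $h:=\theta u/x$ and $V:=Y^21_{\{Y^2\le x\}}$.
Since $V/x\le(V/x)^{\alpha/2}$, we have $hV\le\theta|Y/L|^\alpha$.
Hence
\[
\E e^{hV}\le1+h+h^2\,\E\big[Y^4e^{\theta|Y/L|^\alpha}\big]\le e^{h+Ch^2}.
\]
Treating the event $\max_kY_k^2>x$ separately, we get
\[
\PP(\cE(Y)>s\eta)\le2ne^{-u}+e^{-\theta u+Cnh^2}.
\]
By \eqref{eq:regime}, $n=d^{o(1)}$ and $nh^2=\mathcal O\big((\log d)^2/(n\eta^2)\big)=o(\log d)$.
Let $\theta\uparrow1$.

(2) Let $H:=(Y_1-Y_2)^2/2\ge0$, so that $\E H=\var Y$ and $\E H^2\le2A$.
For $h>0$ we have $\E e^{-h(H-\E H)}\le e^{Ah^2}$.
The sample variance is the average, over all orderings of the sample, of a mean of $\lfloor n/2\rfloor$ independent copies of $H$.
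The inequalities of Jensen and Markov then bound the probability by $\exp(-\lfloor n/2\rfloor s^2\eta^2/(4A))$.
Finally, $n\eta^2/\log d\to\infty$.
\end{proof}

We now describe the errors in $\widehat{\pmb\rho}$.
One may think of $Q$ below as the assets without outliers, and of $M$ as the assets with at most moderate outliers.

\begin{lemma}\label{lem:struct}
In the setting of Theorem \ref{thm:sharp}, let $\zeta=\delta\kappa\eta/60$.
There is $c>0$ such that, with probability tending to one uniformly over the class, there exist sets $Q\subset M\subset[d]$ and numbers $s_i\in[0,\eta]$, vanishing on $Q$, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $|G\setminus Q|\le d^{-c}|G|$ for each cluster $G$, and $|[d]\setminus M|\le d^{-c}m$.
\item $s_i|\rho_{il}|\le\kappa_2\eta+\zeta$ for all $i\ne l$.
\item $|\hr_{il}-(1-s_i)\rho_{il}|\le\zeta$ for $l\in Q$ and $i\ne l$.
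\item $|\hr_{il}-\hr_{bl}|\le\kappa_1\eta+\zeta$ for $i,l\in M$ and $b\in Q$ with $b\sim i$ and $l\ne i,b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i$ in a cluster $G$, let
\[
F_i:=\frac1{|G|}\sum_{j\in G}X_j,\qquad U_i:=X_i-F_i,\qquad\sigma_i^2:=\var F_i,\qquad\gamma_i:=\var U_i.
\]
Permutations within clusters preserve $\pmb\rho$.
It follows that $\cov(U_i,F_l)=0$ for all $l$, and that $\sigma_i^2=1-\gamma_i\ge r$.
Moreover, for $l\ne i$, $\cov(U_i,U_l)$ equals $-\gamma_i/(|G|-1)$ if $l\in G$, and is zero otherwise.

Fix a small $\lambda\in(0,1)$ and put $\nu:=(1-\mu)^{2/\alpha}$.
Let $y_i:=\cE(U_i)/(\gamma_i\eta)$, with $y_i:=0$ if $\gamma_i=0$.
Define
\[
Q:=\{i:y_i\le\lambda^2\},\qquad M:=\{i:y_i\le\nu+\lambda\},\qquad s_i:=\tfrac12\gamma_i\eta\min(y_i,1)\,1_{\{i\notin Q\}}.
\]
By Lemma \ref{lem:tail}(1),
\[
\E|G\setminus Q|\le d^{-\lambda^\alpha+o(1)}|G|,\qquad\E|[d]\setminus M|\le d^{1-(\nu+\lambda)^{\alpha/2}+o(1)}.
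\]
We have $1-(\nu+\lambda)^{\alpha/2}<\mu$ and $K=d^{o(1)}$.
So Markov's inequality and a union bound give (i) for a small $c$.
By (i), an asset outside $Q$ lies in a cluster of size at least $d^c$.
Hence
\begin{equation}\label{eq:rhobound}
|\rho_{il}|\le\sigma_i\sigma_l+o(1)\qquad\text{for }i\notin Q,\ l\ne i.
\end{equation}
Therefore $s_i|\rho_{il}|\le\frac12(1-\sigma_i^2)\sigma_i\eta+o(\eta)$.
The function $(1-x)\sqrt x$ attains its maximum over $[r,1]$ at $r_*$, which gives (ii).

Let $\mathcal F$ consist of the non-zero variables among the $F_i$ and $U_i$, scaled to unit variance.
It has at most $2d$ members, of which at most $K$ come from the $F_i$.
By Lemma \ref{lem:tail} and a union bound, with probability tending to one, all $Y,Z\in\mathcal F$ and all $i$ satisfy
\begin{gather*}
\cE(Y)\le(1+\lambda)\eta,\qquad\cE(F_i/\sigma_i)\le\lambda^2\eta,\\
\cE(Y\pm Z)\ge-\lambda^2\eta,\qquad\cE(\lambda Y\pm Z)\ge-\lambda^2\eta.
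\end{gather*}
Expanding the last two inequalities gives $\cE(Y)\ge-\lambda^2\eta$ and
\begin{align}
|\cE(Y,Z)|&\le\tfrac12\big(\cE(Y)+\cE(Z)+\lambda^2\eta\big),\label{eq:cs1}\\
|\cE(Y,Z)|&\le2\lambda\eta\qquad\text{if }\cE(Z)\le\lambda^2\eta.\label{eq:cs2}
\end{align}

From now on $d$ is large and the constants in $\mathcal O(\cdot)$ are absolute.
By \eqref{eq:cs2}, $\cE(X_i,X_l)=\cE(U_i,U_l)+\mathcal O(\lambda\eta)$ for all $i,l$.
In particular, $\cE(X_i)=2s_i+\mathcal O(\lambda\eta)$.
So for $i\ne l$,
\begin{equation}\label{eq:expand}
\hr_{il}=\frac{\rho_{il}+\cE(X_i,X_l)}{\sqrt{(1+\cE(X_i))(1+\cE(X_l))}}=(1-s_i-s_l)\rho_{il}+\cE(U_i,U_l)+\mathcal O(\lambda\eta).
\end{equation}
If $i$ or $l$ lies in $Q$, then $\cE(U_i,U_l)=\mathcal O(\lambda\eta)$ by \eqref{eq:cs2}.
For small $\lambda$, this proves (iii), and also (iv) when $i\in Q$.

It remains to prove (iv) for $i\in M\setminus Q$.
By \eqref{eq:rhobound}, \eqref{eq:cs1} and \eqref{eq:expand},
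\begin{align*}
|\hr_{il}-\hr_{bl}|&\le|\cE(U_i,U_l)|+s_i|\rho_{il}|+\mathcal O(\lambda\eta)\\
&\le\nu\eta\big(\sqrt{\gamma_i\gamma_l}+\tfrac12\gamma_i\sigma_i\sigma_l\big)+\mathcal O(\lambda\eta).
\end{align*}
Put $z:=\sqrt{\gamma_i\gamma_l}\le1-r$.
Cauchy--Schwarz gives $\sigma_i\sigma_l\le1-z$.
The expression in parentheses is thus at most $z+\frac12(1-r)(1-z)\le(1-r)(1+r/2)$, as required.
\end{proof}

\begin{proof}[Proof of part (2)]
The classes shrink as $\Delta$ grows, so we may take $\Delta=\kappa\eta+60\zeta$.
We work on the event of Lemma \ref{lem:struct}, with $d$ large.

\emph{Preliminary facts.}
First, $D_W$ satisfies the triangle inequality on $W$, for any $W$.
In bounding $D_W(i,j)$ by $D_W(i,k)+D_W(k,j)$, only the column $l=k$ needs attention, and there
\[
|\hr_{ik}-\hr_{jk}|\le|\hr_{ki}-\hr_{ji}|+|\hr_{ij}-\hr_{kj}|.
\]

Second, by (i), a cluster that is not contained in $Q$ has at least three members in $Q$.
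So any $i\nsim j$ have a \emph{witness} $l\in Q\setminus\{i,j\}$ with $|\rho_{il}-\rho_{jl}|\ge\Delta$.

Third, suppose that $|x-y|\ge\Delta$, that $s,s'\in[0,\eta]$, and that $s|x|,\,s'|y|\le\kappa_2\eta+3\zeta$.
Then
\begin{equation}\label{eq:shrink}
|(1-s)x-(1-s')y|\ge\Delta-\kappa_2\eta-3\zeta\ge57\zeta.
\end{equation}
Indeed, if $xy\ge0$ then $|sx-s'y|\le\kappa_2\eta+3\zeta$.
If $xy<0$, the left side is at least $(1-\eta)\Delta$, and $\Delta\le\kappa_2$ for large $d$.

Now (ii), (iii) and \eqref{eq:shrink}, applied at a witness, give the first bound below, and (iii) gives the second:
\begin{equation}\label{eq:D}
D(i,j)\ge55\zeta\ \text{ if }i\nsim j,\qquad D(b,b')\le2\zeta\ \text{ if }b\sim b'\text{ and }b,b'\in Q.
\end{equation}

\emph{Step 1.}
By \eqref{eq:D}, each $N(i)$ lies inside the cluster of $i$, and $N(b)\supset G\cap Q$ for $b\in G\cap Q$.
Hence $Q\subset W$.
All witnesses then lie in $W$, so (iii) gives
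\begin{equation}\label{eq:far}
D_W(b,b')\ge\Delta-2\zeta\qquad\text{for }b,b'\in Q,\ b\nsim b'.
\end{equation}
We claim that
\begin{equation}\label{eq:near}
D_W(i,b)\le\kappa_1\eta+7\zeta\qquad\text{for }i\in W,\ b\in Q,\ i\sim b.
\end{equation}
Let $l\in W\setminus\{i,b\}$.
If $M=[d]$, the bound at $l$ follows from (iv).
Otherwise $m\ge d^c$ by (i), and $|N(j)\cap M|\ge3$ for every $j\in W$.
Choose $i'\in N(i)\cap M$ other than $l$ and $b$, and then $l'\in N(l)\cap M$ other than $i'$ and $b$.
Then $|\hr_{il}-\hr_{i'l'}|\le4\zeta$ and $|\hr_{bl}-\hr_{bl'}|\le2\zeta$.
Since $i'\sim b$, property (iv) gives \eqref{eq:near}.

\emph{Step 2.}
We show by induction that each iteration picks $a$ in a cluster $G$ not visited before, deletes all of $G\cap W$, and deletes no member of $Q\setminus G$.

Suppose this held in the earlier iterations.
Then the cluster $G$ of $a$ is new, and $G\cap Q\subset S$.
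By the choice of $a$, we have $|N(a)|\ge|G\cap Q|>|G\setminus Q|$.
Since $N(a)\subset G$, there is $b\in G\cap Q$ with $D(a,b)\le2\zeta$.
By \eqref{eq:near}, $D_W(a,i)\le\kappa_1\eta+9\zeta$ for every $i\in G\cap W$.
By \eqref{eq:far}, $D_W(a,b')\ge\Delta-4\zeta>\kappa_1\eta+9\zeta$ for every $b'\in Q\setminus G$.
This completes the induction.

Every cluster is therefore visited exactly once.
By \eqref{eq:D} and the triangle inequality, $Q\subset R$, and each member of $R$ is within $D$-distance $8\zeta$ of every member of $Q$ in its own cluster.

\emph{Step 3.}
Let $l\in R$ and $i\ne l$.
Choose $b\in Q$ with $b\sim l$ and $b\ne i$.
Then $|\hr_{il}-\hr_{ib}|\le8\zeta$, and (iii) gives the first bound below.
The same replacement in the other index gives the second:
\begin{equation}\label{eq:R}
|\hr_{il}-(1-s_i)\rho_{il}|\le9\zeta,\qquad|\hr_{al}-\rho_{al}|\le17\zeta\quad\text{for }a\in R\setminus\{l\}.
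\end{equation}

If $i\sim a$, then (ii) and \eqref{eq:R} show that $s=s_i$ passes the test, because $17\eta\le1$.
So $i$ and $a$ are linked.
Suppose instead that $i\nsim a$ and that some $s$ passes the test.
At a witness $l\in Q\subset R$, \eqref{eq:R} gives
\[
|(1-s_i)\rho_{il}-(1-s)\rho_{al}|\le52\zeta,\qquad s|\rho_{al}|\le\kappa_2\eta+3\zeta.
\]
Together with (ii), this contradicts \eqref{eq:shrink}.
Every cluster meets $R$, so the connected components are exactly the clusters.
\end{proof}

\subsection*{A.3. Proof of Theorem \ref{thm:all}}
(1) Take $t=(1-\delta/2)\eta$ in Example \ref{ex:both}, with $d$ large.
Each asset has variance at least one, and in a given period it jumps with probability at most $1/d$.
Lemma \ref{lem:adm}, with a single summand, $p=1/d$ and $x^2\le t\bar J^2$, gives $\|X_i^*\|_{\psi_\alpha}\le L$.
The separation is at least $4(1-\delta)\eta$.
So every choice of types gives a market in $\mathcal P_{\mathrm{all}}(\Delta)$.

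Draw the types independently and uniformly.
With probability at least $1/e$, the sample contains exactly one jump.
Condition on this event, on the triple that is hit, and on the types of all other triples.
The type $\omega$ of the triple that is hit is still uniform.
Replace $J$ by $J_0$, at a cost $o(1)$ in total variation.
By Lemma \ref{lem:mask}, $\hS$ then has the law it would have in a Gaussian market where that triple has covariance
\[
\pmb R+t(1-\pi)\pmb T+tu_\omega u_\omega^\top+tu_{-\omega}u_{-\omega}^\top.
\]
This does not depend on $\omega$, while $G^\star$ does.
As in Appendix A.1, the sample mean can be ignored.
So every covariance rule errs with average probability at least $1/(2e)-o(1)$, which exceeds $1/6$ for large $d$.

(2) Take $X=X^*$ and fix a small $\lambda>0$.
The variables $X_i\pm X_l$ have bounded fourth moments.
By Lemma \ref{lem:tail}, with probability tending to one,
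\[
\cE(X_i)\le(1+\lambda)\eta\qquad\text{and}\qquad\cE(X_i\pm X_l)\ge-\lambda\eta\qquad\text{for all }i,l.
\]
Given $i$ and $l$, put $q:=(\cE(X_i)+\cE(X_l))/2$.
Then $q\le(1+\lambda)\eta$ and $|\cE(X_i,X_l)|\le q+\lambda\eta/2$.
Expanding the ratio in \eqref{eq:expand}, we obtain
\[
|\hr_{il}-(1-\eta)\rho_{il}|=\big|\cE(X_i,X_l)+(\eta-q)\rho_{il}\big|+\mathcal O(\eta^2)\le\eta+\mathcal O(\lambda\eta).
\]
For small $\lambda$, it follows that $|D(i,j)-(1-\eta)\cord(i,j)|\le(2+\delta)\eta$ for all $i,j$.
Within a cluster, $D\le(2+\delta)\eta$.
Between clusters, $D\ge(2+3\delta-o(1))\eta$.
Thus \eqref{eq:part} holds with $\varepsilon=2(1+\delta)\eta$. \qed

\begin{thebibliography}{99}

\bibitem[Avella-Medina et al.(2018)]{ABFL18}
M.~Avella-Medina, H.~Battey, J.~Fan and Q.~Li. Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika}, 105:271--284, 2018.

\bibitem[Bunea et al.(2016)]{BGL16}
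F.~Bunea, C.~Giraud and X.~Luo. Minimax optimal variable clustering in $G$-models via Cord. Early version of arXiv:1508.01939, 2016.

\bibitem[Bunea et al.(2020)]{BGL20}
F.~Bunea, C.~Giraud, X.~Luo, M.~Royer and N.~Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.}, 48:111--137, 2020.

\bibitem[Catoni(2012)]{Cat12}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48:1148--1185, 2012.

\bibitem[Cont(2001)]{Cont01}
R.~Cont. Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quant. Finance}, 1:223--236, 2001.

\bibitem[Genest et al.(2025)]{GMO25}
C.~Genest, A.~MacKay and F.~Ouimet. On noncentral Wishart mixtures of noncentral Wisharts and their use for testing random effects in factorial design models. arXiv:2502.13711, 2025.

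\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Jones and Marchand(2021)]{JM21}
M.~C. Jones and \'E.~Marchand. A (non-central) chi-squared mixture of non-central chi-squareds is (non-central) chi-squared and related results, corollaries and applications. \emph{Stat}, 10, 2021.

\bibitem[Ke et al.(2019)]{KMRSZ19}
Y.~Ke, S.~Minsker, Z.~Ren, Q.~Sun and W.-X. Zhou. User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.}, 34:454--471, 2019.

\bibitem[Kuchibhotla and Chakrabortty(2022)]{KC22}
A.~K. Kuchibhotla and A.~Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Inf. Inference}, 11:1389--1456, 2022. arXiv:1804.02605.

\bibitem[Laloux et al.(1999)]{LCBP99}
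L.~Laloux, P.~Cizeau, J.-P. Bouchaud and M.~Potters. Noise dressing of financial correlation matrices. \emph{Phys. Rev. Lett.}, 83:1467--1470, 1999.

\bibitem[Mantegna(1999)]{Man99}
R.~N. Mantegna. Hierarchical structure in financial markets. \emph{Eur. Phys. J. B}, 11:193--197, 1999.

\bibitem[Merton(1976)]{Mer76}
R.~C. Merton. Option pricing when underlying stock returns are discontinuous. \emph{J. Financ. Econ.}, 3:125--144, 1976.

\bibitem[Nagaev(1979)]{Nag79}
S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.}, 7:745--789, 1979.

\bibitem[Rathod et al.(2026)]{RBNLK26}
A.~Rathod, S.~Belsare, S.~K. Nautiyal, D.~Laad and P.~Kumaraguru. Sample complexity of causal identification with temporal heterogeneity. arXiv:2602.06899, 2026.

\bibitem[Tang et al.(2022)]{TXZ22}
W.~Tang, X.~Xu and X.~Y. Zhou. Asset selection via correlation blockmodel clustering. \emph{Expert Syst. Appl.}, 195:116558, 2022. arXiv:2103.14506.

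\bibitem[Tumminello et al.(2005)]{TA05}
M.~Tumminello, T.~Aste, T.~Di Matteo and R.~N. Mantegna. A tool for filtering information in complex systems. \emph{Proc. Natl. Acad. Sci. USA}, 102:10421--10426, 2005.

\end{thebibliography}
\end{document}
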